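# An Order Barrier for Following the $l_p$ Solutions of Overdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_p$ solution $x(p)$ of an inconsistent system of $M$ linear equations of full column rank obeys a differential equation in $p$. We ask how closely $n$ polynomial pieces of fixed degree can follow $x(p)$ over $2\le p\le P$, uniformly in the system, when errors are measured relative to the residual. For $P>2$ the critical order is $1/P+1/(P-1)$. Broken lines achieve every smaller order, up to a power of $\ln M$, and systems with $O(\ln n)$ equations exclude every larger one. The greatest relative length of the residual curve is of order $\ln M$ if $2<P\le(3+\sqrt5)/2$, and at least exponential in $M$ for each larger $P$.

## 1. Introduction

This paper is concerned with the cost of following the curve which underlies Pólya's algorithm. Call the system $Ax=b$ *admissible* if the real $M\times N$ matrix $A$ has independent columns and $b$ is not in its range. Let $x(p)$ minimize $\|Ax-b\|_p$, and put $r(p)=Ax(p)-b$. Boggs [3] based a method for the Chebyshev problem on the equation

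$$x'=-(p-1)^{-1}(A^TEA)^{-1}A^TE\,(r\ln|r|),\qquad E=\operatorname{diag}(|r_i|^{p-2}),\tag{1.1}$$

started from the least squares solution. He applied Euler's method to a rescaled form of it, and left the comparison of other schemes to further tests.

It is natural to ask whether a formula of higher order could follow the solution of (1.1) any better. On a fixed analytic arc it can, but the constants then depend on the system. We want the order which holds for all systems at once. For $P>2$ and $y:[2,P]\to\mathbf R^N$, define

$$\operatorname{err}(y)=\sup_{2\le p\le P}\frac{\|A(y(p)-x(p))\|_p}{\|r(p)\|_p},\qquad L(P)=\int_2^P\frac{\|r'(p)\|_p}{\|r(p)\|_p}\,dp .$$

Neither quantity is affected by rescaling the system or by a linear change of unknowns. Put

$$\Lambda=1+\ln M,\qquad \alpha=\frac1P+\frac1{P-1},\qquad p_*=\frac{3+\sqrt5}2,$$

so that $\alpha=1$ exactly when $P=p_*$. We prove the following, with constants depending only on $P$ and $a$.

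1. If $0<a<\alpha$ and $n\ge C\Lambda$, every admissible system has an interpolating broken line $y$ with at most $n$ pieces and $\operatorname{err}(y)\le C(\Lambda/n)^a$.
2. If $a>\alpha$ and $n,k\ge1$, there is an admissible system with $M\le C\ln(2nk)$ for which every $y$ made of $n$ polynomial pieces of degree at most $k$ has $\operatorname{err}(y)\ge c(nk)^{-a}$. The knots are free.
3. For large $M$, the supremum of $L(P)$ over admissible systems with $M$ equations is of order $\ln M$ if $P\le p_*$, and is at least $e^{cM}$ if $P>p_*$.

On $[2,4]$, for instance, the critical order is $7/12$, whatever the degree.

The differentiability of $x(p)$ for a fixed problem was studied by Fletcher, Grant and Hebden [6], and continuation in $p$ remains in use for $l_p$ regression (Adil, Kyng, Peng and Sachdeva [1]). The closest uniform estimate known to us is that of Björnestål [2], by which best approximation from a subspace of $L_p$, $p>2$, is locally Hölder continuous in the data with exponent $2/p$. Uniform convexity arguments of that kind lead here to the order $2/P$, which is less than $\alpha$.

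For other parametric problems, Gärtner, Jaggi and Maria [7] and Mairal and Yu [10] constructed solution paths with exponentially many segments. Approximate paths are controlled through duality gaps in [10] and by Ndiaye et al. [11], and through differential equations by Liu and Grigas [9]. We borrow the use of a duality gap, and from [10] the device of repeatedly appending small equations which multiply the number of oscillations. These works do not determine a uniform order for (1.1), and we know of no earlier statement of the question.

Two more distant sources guided the proofs. The examples are modeled on frequency multiplication by nonlinear resistors, whose efficiency was studied by Page [12]. The singular integral in the upper bound was suggested by work on $L_p$-dissipativity (Cialdea and Maz'ya [4], Li and Sire [8]).

Section 2 introduces a dual curve. Section 3 obtains the upper bounds from the fact that an Euler step along the dual curve remains feasible. Section 4 constructs the examples.

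## 2. The Curve and Its Dual

We write $t^{[\gamma]}=|t|^\gamma\operatorname{sgn}t$, componentwise for vectors. The letters $c,C$ denote positive constants which may change from line to line. They depend only on the fixed exponents unless we say otherwise.

Let $S\subset\mathbf R^M$ be an affine set not containing $0$, and let $s(q)$ be its point of least $l_q$ norm, $1<q<\infty$. For the indices with $s_i\ne0$, put

$$w_i=|s_i|^q/\|s\|_q^q,\qquad z_i=s_i'/s_i,\qquad \ell_i=\ln|s_i|,\qquad \langle f\rangle=\sum_i w_if_i .$$

We use one fact from real geometry. By Wilkie's theorem [13] and the monotonicity theorem [5, Chapter 3], a function on an interval which is first-order definable from real constants, the field operations and $\exp$ is continuous and monotone on each piece of some finite partition into points and intervals. This applies to the $s_i$, to $\|s(q)\|_q^q$, and to their derivatives.

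**LEMMA 2.1.** *The curve $s$ is locally absolutely continuous. At all but finitely many $q$, it is analytic and the signs of its components are locally constant. At these regular points,*

$$\langle z\rangle=0,\qquad (q-1)\langle z^2\rangle=-\langle z\ell\rangle.\tag{2.1}$$

*Proof.* Continuity follows from uniqueness and compactness. Each $s_i$ is piecewise monotone, so the signs are constant on each of finitely many open intervals covering all but finitely many points. On such an interval, $s$ minimizes $\sum|s_i|^q$ over the points of $S$ which vanish off its support. On this smaller affine set the objective is analytic near $s$ and has positive definite Hessian, so the implicit function theorem applies. A continuous function which is piecewise monotone and piecewise $C^1$ is locally absolutely continuous.

For each direction $d$ of the smaller affine set, $\sum s_i^{[q-1]}d_i=0$. Differentiation gives $\sum s_i^{[q-1]}((q-1)z_i+\ell_i)d_i=0$. Now put $d=s'(q)$ in both equations. Q.E.D.

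As $q$ ranges over an interval of length at most $1/\Lambda$, the $l_q$ norms differ by a factor of at most $e$. We may therefore rescale $S$ so that $e^{-1}\le\|s(q)\|_q\le1$ throughout the interval. We call this *normalizing*; it does not change $w$ or $z$. After normalizing, $|\ell_i|\le1+|\ln w_i|$, and Jensen's inequality gives $\langle e^{|\ell|/\Lambda}\rangle\le e\langle 1/w\rangle^{1/\Lambda}\le e^2$. Together with (2.1), this yields

$$\langle|\ell|^m e^{|\ell|/(2\Lambda)}\rangle\le C_m\Lambda^m\quad(m\ge0),\qquad \langle z^2\rangle\le C\Lambda^2/(q-1)^2.\tag{2.2}$$

All of this applies to $r(p)$. It also applies to the dual curve, for which we now reserve the letter $s$:

$$q=\frac p{p-1},\qquad s(q)=\frac{r(p)^{[p-1]}}{\|r(p)\|_p^p},\qquad S=\{s:A^Ts=0,\ b^Ts=-1\}.$$

Indeed, every point of $S$ has inner product $1$ with $r(p)$, and $s(q)$ gives equality in Hölder's inequality. The two curves have the same weights $w_i$.

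Let $W(q)=\|s(q)\|_q^q$. By (2.1), at regular points,

$$W'=W\langle\ell\rangle,\qquad W''=W(\langle\ell^2\rangle+q\langle z\ell\rangle).\tag{2.3}$$

Moreover $W'=\sum|s_i|^q\ln|s_i|$ is continuous everywhere.

For a fixed $\beta\in(2,3)$, we measure the speeds of the two curves by

$$V(p)=\langle|r'/r|^\beta\rangle^{1/\beta},\qquad Z(q)=\langle|z|^\beta\rangle^{1/\beta}.$$

Since $\ln|r_i|=(q-1)\ell_i-\ln W$, the derivative of $\ln|r_i|$ with respect to $q$ is $(q-1)z_i+\ell_i-\langle\ell\rangle$. Hence

$$V(p)\le(Z(q)+C\Lambda)\,|dq/dp|\qquad(p\ge2).\tag{2.4}$$

Finally, we record a standard consequence of Taylor's formula with integral remainder:

$$|t+d|^m-|t|^m-mt^{[m-1]}d\ge c\,(|t|^{m-2}d^2+|d|^m)\qquad(2\le m\le P).\tag{2.5}$$

## 3. Convergence Analysis

Estimate (2.2) controls the second moment of the velocity. The main step is to control a higher moment on the average. Put

$$\chi_q(u)=|1+u|^q-1-qu,\qquad \psi_q(u)=\chi_q(u)-\tfrac12q(q-1)u^2 .$$

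**LEMMA 3.1.** *If $2<\beta<3$ and $\beta-1<q<2$, then*

$$\int_{-\infty}^\infty\psi_q(u)|u|^{-1-\beta}\,du\le-c\,(2-q)(q+1-\beta),$$

*where $c$ depends only on $\beta$.*

*Proof.* We have $\psi_q=O(|u|^3)$ at zero and $\psi_q=O(u^2)$ at infinity. Two integrations by parts, followed by the substitution $v=1+u$, turn the integral into

$$\frac{q(q-1)}{\beta(\beta-1)}\int_{-\infty}^\infty(|v|^{q-2}-1)\,|1-v|^{1-\beta}\,dv .$$

On $|v|>1$, replace $v$ by $1/v$. The last integral becomes

$$-\int_{-1}^1(|v|^{q-2}-1)(|v|^{\beta-1-q}-1)\,|1-v|^{1-\beta}\,dv .$$

Apply $|v|^{-\lambda}-1\ge\lambda\ln(1/|v|)$ to each of the first two factors. Q.E.D.

**LEMMA 3.2.** *Let $2<\beta<3$ and $p_\beta=(\beta-1)/(\beta-2)$. For every admissible system,*

$$\int_2^{p_\beta}V(p)\,dp\le C\Lambda,$$

*where $C$ depends only on $\beta$.*

*Proof.* By (2.4), it suffices to bound the integral of $Z$ over $(\beta-1,2)$. For $0<\delta\le1/2$, let $\Omega_\delta$ consist of the points of this interval whose distance from the nearer endpoint lies in $[\delta,2\delta]$. Put

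$$m=\beta/(\beta-2),\qquad \eta=\delta^2/(2m\Lambda).$$

Take an interval $I\subset\Omega_\delta$ of length at most $\eta$, and normalize on its $\eta$-neighborhood.

Let $q\in I$ be regular and $|h|\le\eta$. The Euler step $s+hs'$ belongs to $S$, so

$$\frac{W(q+h)}{W(q)}\le\langle e^{h\ell}|1+hz|^{q+h}\rangle
=\langle e^{h\ell}\rangle+(q+h)h\langle ze^{h\ell}\rangle+\langle e^{h\ell}\chi_{q+h}(hz)\rangle .$$

By (2.1), (2.2) and the Schwarz inequality, the first two terms add up to

$$1+h\langle\ell\rangle+\tfrac12h^2\langle\ell^2\rangle+qh^2\langle z\ell\rangle+O(|h|^3\Lambda^3).$$

For $1\le t\le2-\delta/2$ and all real $u$, we have $0\le\chi_t(u)\le Cu^2$ and

$$|\partial_t\chi_t(u)|=\big||1+u|^t\ln|1+u|-u\big|\le Cu^2/\delta .$$

Hölder's inequality with exponents $\beta/2$ and $m$, together with (2.2), gives $\langle z^2|\ell|e^{|h\ell|}\rangle\le C\Lambda Z^2$. The third term is therefore

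$$\langle\psi_q(hz)\rangle+\tfrac12q(q-1)h^2\langle z^2\rangle+O\big(|h|^3(\Lambda^2/\delta+\Lambda Z^2)\big).$$

By (2.1) and (2.3), the coefficients of $h^2$ add up to $W''/(2W)$. Thus the Taylor remainder

$$\mathcal R(q,h)=W(q+h)-W(q)-hW'(q)-\tfrac12h^2W''(q)$$

satisfies

$$\mathcal R(q,h)\le W(q)\langle\psi_q(hz)\rangle+C|h|^3(\Lambda^3/\delta+\Lambda Z^2).\tag{3.1}$$

We next integrate over the step length. Since $\psi_q(u)\ge-u^2$, Lemma 3.1 gives

$$\int_{-\eta}^\eta\psi_q(hz_i)|h|^{-1-\beta}\,dh\le-c\delta|z_i|^\beta+Cz_i^2\eta^{2-\beta}.$$

Let $F(q)=\int_{-\eta}^\eta\mathcal R(q,h)|h|^{-1-\beta}dh$. From (3.1), (2.2) and the value of $\eta$,

$$F(q)\le-c\delta Z^\beta+C\Lambda^\beta\delta^{4-2\beta}+C\Lambda^{\beta-2}\delta^{6-2\beta}Z^2 .$$

If $Z\ge C_1\Lambda/\delta$, the last term is at most $CC_1^{2-\beta}\delta^{4-\beta}Z^\beta$, which is at most $\frac12c\delta Z^\beta$ for a large constant $C_1$. Otherwise it is $O(\Lambda^\beta\delta^{4-2\beta})$. In either case, with new constants,

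$$c\delta Z(q)^\beta\le C\Lambda^\beta\delta^{4-2\beta}-F(q).\tag{3.2}$$

It remains to integrate over $q$. We have $|W''|\le C\Lambda^2$ and

$$\mathcal R(q,h)=\int_0^h(h-t)\big(W''(q+t)-W''(q)\big)\,dt .$$

The integral of $W''(q+t)-W''(q)$ over $q\in I$ reduces to integrals over two intervals of length $|t|$. Hence $|\int_I\mathcal R(q,h)\,dq|\le C\Lambda^2|h|^3$. Being bounded and piecewise monotone, $W''$ has bounded variation. So $\int_I|\mathcal R(q,h)|\,dq=O(|h|^3)$, with a constant that may depend on the system, and this justifies the use of Fubini's theorem. We obtain

$$\Big|\int_IF\,dq\Big|\le C\Lambda^2\eta^{3-\beta}\le C\eta\Lambda^\beta\delta^{4-2\beta}.$$

Integrate (3.2) over $I$ and add over $O(\delta/\eta)$ intervals covering $\Omega_\delta$. The result is $\int_{\Omega_\delta}Z^\beta\,dq\le C\Lambda^\beta\delta^{4-2\beta}$. By Hölder's inequality,

$$\int_{\Omega_\delta}Z\,dq\le C\Lambda\,\delta^{3/\beta-1}.$$

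Since $\beta<3$, these bounds can be summed over $\delta=2^{-j}$, $j\ge1$. Q.E.D.

For orders greater than one we also need the error of an Euler step for (1.1).

**LEMMA 3.3.** *Let $2<P\le\beta_0<\beta<3$. Suppose that $p$ is regular, that $p$ and $m=p+h$ lie in $[2,P]$, and that $|h|\le c/\Lambda$ with $c$ sufficiently small. Then*

$$\|r(p)+hr'(p)-r(m)\|_m^m\le C\big(|h|(V(p)+\Lambda)\big)^{\beta_0}\|r(m)\|_m^m .$$

*Proof.* Normalize $r$ between $p$ and $m$. Put $g(p)=r(p)^{[p-1]}$, $\tilde r=r+hr'$ and $\tilde g=g+hg'$. Let $m'=m/(m-1)$ and

$$\Gamma(X,Y)=|X|^m/m+|Y|^{m'}/m'-XY.$$

Since $A^T\tilde g=0$, we have $\tilde g^T\tilde r=\tilde g^Tr(m)$. The optimality of $r(m)$, (2.5) and Young's inequality give

$$c\|\tilde r-r(m)\|_m^m\le\frac{\|\tilde r\|_m^m-\|r(m)\|_m^m}m\le\sum_i\Gamma(\tilde r_i,\tilde g_i).\tag{3.3}$$

Components with $r_i=0$ contribute nothing, because $p$ is regular. For the others, put $u=hr_i'/r_i$, $\lambda=h\ln|r_i|$ and $\zeta=|u|+|\lambda|+|h|$. Then

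$$\Gamma(\tilde r_i,\tilde g_i)=|r_i|^pe^\lambda\,\Gamma(X,Y),\qquad X=1+u,\quad Y=e^{-\lambda}(1+\lambda+(p-1)u).$$

If $\zeta\le1/10$, then $Y-X^{m-1}=O(\zeta^2)$. As $\Gamma$ vanishes to second order on $Y=X^{m-1}$, we get $\Gamma(X,Y)\le C\zeta^4$. If $\zeta>1/10$, then $|X|\le C\zeta$ and $|Y|\le Ce^{|\lambda|}\zeta$, so $\Gamma(X,Y)\le Ce^{2|\lambda|}\zeta^{\beta_0}$.

The last sum in (3.3) is therefore at most $C\langle e^{3|\lambda|}\zeta^{\beta_0}\rangle$. By Hölder's inequality and (2.2) applied to $r$, this is at most $C\langle\zeta^\beta\rangle^{\beta_0/\beta}\le C(|h|(V+\Lambda))^{\beta_0}$. Q.E.D.

**THEOREM 3.4.** *Let $P>2$ and $0<a<\alpha$. There is a constant $C=C(P,a)$ such that, for every admissible system and every integer $n\ge C\Lambda$, some broken line $y$ with at most $n$ pieces interpolates $x$ at its knots and satisfies*

$$\operatorname{err}(y)\le C(\Lambda/n)^a .$$

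*If $P<p_*$, the same bound can be achieved with segments of tangent lines, that is, by Euler steps from points of the curve.*

*Proof.* Choose $\beta$ with $\max(2,aP)<\beta<P\alpha=2+1/(P-1)$. Then $P<p_\beta$. By Lemma 3.2, we can divide $[2,P]$ into $n-1$ intervals $I$ with

$$\int_I(V+\Lambda)\,dp=\tau\le C\Lambda/n .$$

We may assume that $\tau$ is small. Since $|I|\le\tau/\Lambda$, we may normalize $r$ on each $I$. It suffices to approximate $r$ there within $C\tau^a$ by an affine function of $p$, since the chord then has an error of the same order.

If $P<p_*$, then $\alpha>1$ and we may also require $\beta>P$. Choose a regular $p\in I$ with $|I|(V(p)+\Lambda)\le\tau$, and apply Lemma 3.3 with $\beta_0=\max(P,aP)$. The tangent at $p$ has error at most $C\tau^{\beta_0/P}\le C\tau^a$ on $I$.

If $P\ge p_*$, then $a<1$ and $\beta<P$. Add $\beta$ as a knot. For $p\le\beta$,

$$\|r'\|_p/\|r\|_p=\langle|r'/r|^p\rangle^{1/p}\le V(p),\tag{3.4}$$

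so $r$ varies by at most $C\tau$ on each piece to the left of $\beta$.

On a piece to the right of $\beta$, with right endpoint $m$, use the Mazur map $f=r^{[m/\beta]}$. Since $|r_i|\le1$,

$$\|f'\|_\beta^\beta=(m/\beta)^\beta\sum|r_i|^m|r_i'/r_i|^\beta\le CV^\beta .$$

For $\theta\ge1$ we have $|t-u|^\theta\le2^{\theta-1}|t^{[\theta]}-u^{[\theta]}|$. Hence, for any two points $p_1,p_2$ of the piece,

$$\|r(p_1)-r(p_2)\|_m^m\le C\|f(p_1)-f(p_2)\|_\beta^\beta\le C\tau^\beta .$$

As $\beta/m>a$, a constant approximation suffices. Q.E.D.

## 4. Examples

Fix $P>2$ and put $\gamma=1/(P-1)$, so that $P\alpha=2+\gamma$. The examples rest on the vector with components $(j-\theta)^{[\gamma]}$, $|j|\le K$, whose $l_P$ norm is of order $K^\alpha$. The position $\theta$ of its cusp can be detected by residuals of total size $O(1)$. We use this to turn one oscillation into $cK$ oscillations which are smaller by a factor of order $K^{\alpha}$, and then repeat the process.

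Let $S_t$ be the set of vectors $v=(v_j)_{|j|\le K}$ with

$$\sum v_j=tK^{1+\gamma},\qquad\sum jv_j=K^{2+\gamma}.$$

**LEMMA 4.1.** *There are $t_0,\omega_0>0$ such that, for large $K$ and $|t|\le t_0$, the point of least $l_P$ norm in $S_t$ has the form*

$$\bar v_j=\omega\,(j-\theta)^{[\gamma]},\qquad\omega_0\le\omega\le2\omega_0,\quad|\theta|\le K/2,$$

*with $\theta$ continuous in $t$. For each fixed $t_1\in(0,t_0]$ there is $c>0$ such that $\theta(-t_1)-\theta(t_1)\ge cK$ for large $K$.*

*Proof.* Let $(\lambda_0,\lambda_1)$ minimize

$$\frac1{(1+\gamma)K}\sum_{|j|\le K}|\lambda_0+\lambda_1j/K|^{1+\gamma}-t\lambda_0-\lambda_1 .$$

Stationarity says that $\bar v_j=(\lambda_0K+\lambda_1j)^{[\gamma]}$ defines a point of $S_t$. This point has least norm, because $\bar v_j^{[P-1]}$ is affine in $j$.

As $K\to\infty$, the Riemann sums converge locally uniformly to an integral over $[-1,1]$, and the limiting objective is strictly convex and coercive. The minimizers are continuous in $t$ and converge uniformly for $|t|\le1$. In the limit, $t=\int_{-1}^1(\lambda_0+\lambda_1u)^{[\gamma]}du$, so $\lambda_0$ has the sign of $t$. At $t=0$ we have $\lambda_0=0$ and $\lambda_1>0$. Take $t_0$ small, $\omega=\lambda_1^\gamma$ and $\theta=-K\lambda_0/\lambda_1$. Q.E.D.

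The next lemma supplies a block of residuals $R$, with input $t$, unknowns $\xi$ and output $\phi(\xi)$.

**LEMMA 4.2.** *There are constants $t_1\in(0,t_0/2]$, $\kappa\in(0,1]$, $c$ and $C\ge1$, depending only on $P$, with the following property. For every large $K$ there exist*

- *an affine vector function $R(t,\xi)$ which is one-to-one in $\xi$,*
- *an affine scalar function $\phi(\xi)$ such that some component of $R$ is a nonzero multiple of $\phi$ plus a constant,*
- *points $-t_1\le\tau_0<\dots<\tau_\nu\le t_1$ with $\nu\ge cK$, and a number $P_0\in(2,P)$,*

*such that, for $P_0\le p\le P$ and $|t|\le t_0$:*

(a) $\min_\xi\|R(t,\xi)\|_p^p\le B$, *where* $B=CK^{2+\gamma}$;

(b) *if $\|R(t,\xi)\|_p^p$ is within $\kappa$ of this minimum, then $|\phi(\xi)|\le t_0$; if also $t=\tau_i$, then $(-1)^i\phi(\xi)\ge t_1$.*

*Proof.* We first detect the cusp. Let $T\ge4$ be an integer. Let $Uv$ be the vector of second differences $v_{j-1}-2v_j+v_{j+1}$, taken at the multiples $j$ of $T$ with $|j|<K$. Then $\|Uv\|_2\le4\|v\|_2$.

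The second difference of $u^{[\gamma]}$ is $O((1+|u|)^{\gamma-2})$, and it equals $2^\gamma-2\ne0$ at $u=1$. Thus $\|U\bar v\|_2\le C$, and $\|U\bar v\|_2\le CT^{\gamma-2}$ when $\theta\equiv T/2\pmod T$. Put $Y_0=\omega_0(2-2^\gamma)/2$. Fixing $T$ large, independently of $K$, we have

$$\|U\bar v\|_2\ge2Y_0\ \text{ if }\theta\equiv-1,\qquad\|U\bar v\|_2\le Y_0\ \text{ if }\theta\equiv T/2\pmod T.\tag{4.1}$$

To convert this norm into the value of an unknown, let

$$H(Y,\sigma)=(Y^2+\sigma^2)^{P/2}+|1-\sigma|^P,\qquad Y\ge0.$$

Its minimizer $\hat\sigma(Y)\in(0,1/2]$ solves $(Y^2+\sigma^2)^{P/2-1}\sigma=(1-\sigma)^{P-1}$. It is continuous in $Y$, and strictly decreasing because $P>2$. Put

$$\sigma_0=\tfrac12\big(\hat\sigma(Y_0)+\hat\sigma(2Y_0)\big),\qquad\sigma_1=\tfrac14\big(\hat\sigma(Y_0)-\hat\sigma(2Y_0)\big),\qquad t_1=t_0\sigma_1 .$$

By Lemma 4.1, there are points $\tau_0<\dots<\tau_\nu$ in $[-t_1,t_1]$, with $\nu\ge cK$, at which the two cases of (4.1) occur alternately. Let $\phi=\pm t_0(\sigma-\sigma_0)$. With the proper choice of sign, both conclusions of (b) follow from

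$$|\sigma-\hat\sigma(\|U\bar v\|_2)|\le\sigma_1.\tag{4.2}$$

For $0<\varepsilon<1$, consider on $S_t\times\mathbf R$ the function

$$G(v,\sigma)=\|v\|_P^P+\varepsilon H(\|Uv\|_2,\sigma).$$

Its minimum is at most $B-2$ for a suitable $B=CK^{2+\gamma}$. Suppose that $G(v,\sigma)\le\min G+3\varepsilon^2$. Comparison with $(\bar v,0)$ gives $\|v\|_P^P-\|\bar v\|_P^P\le C\varepsilon$. Apply (2.5) to each component and add; the linear terms cancel by the optimality of $\bar v$. Since $|\bar v_j|\ge\omega_0$ for all but at most two $j$, we obtain

$$\|v-\bar v\|_2\le C\varepsilon^{1/P}.$$

Comparison with $(v,\hat\sigma(\|Uv\|_2))$ shows that $\sigma$ minimizes $H(\|Uv\|_2,\cdot)$ to within $3\varepsilon$. The first term of $H$ is convex and (2.5) applies to the second, so

$$|\sigma-\hat\sigma(\|Uv\|_2)|\le C\varepsilon^{1/P}.$$

These constants do not depend on $K$, and $\hat\sigma$ is uniformly continuous on bounded sets. We may therefore fix $\varepsilon$, independently of $K$, so that (4.2) holds for every such $(v,\sigma)$. Put $\kappa=\varepsilon^2$.

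It remains to replace $G$ by a sum of $p$th powers. Use the equations of $S_t$ to eliminate $v_0$ and $v_1$, and let $\xi$ consist of $\sigma$ and the other $v_j$. The $P$th power of the Euclidean norm of a vector $X$ is a constant multiple of the mean of $|d^TX|^P$ over unit vectors $d$. Riemann sums thus give a matrix $F$ for which $\|FX\|_P^P/\|X\|_2^P$ is uniformly as close to $1$ as we please. Define

$$R(t,\xi)=\big(v,\ \varepsilon^{1/P}F(Uv,\sigma),\ \varepsilon^{1/P}(1-\sigma)\big).$$

For $|t|\le t_0$, every point at which either $G$ or $\|R\|_p^p$ is at most $B$ lies in the compact set where $|v_j|\le B$ for all $j$ and $\varepsilon^{1/P}|1-\sigma|\le B$. Choose first $F$ and then $P_0$ so that the two functions differ by at most $\varepsilon^2$ on this set for $P_0\le p\le P$. Then $\min\|R\|_p^p\le\min G+\varepsilon^2$, which gives (a). A point as in (b) lies in the compact set and has $G\le\min G+3\varepsilon^2$, so it satisfies (4.2). Q.E.D.

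A *swing* of a continuous function is a closed interval at whose endpoints it takes the values $t_1$ and $-t_1$, in either order. When counting swings, we require their interiors to be disjoint. Put

$$\rho=\big(\kappa/(4B)\big)^{1/P}=cK^{-\alpha},\tag{4.3}$$

and increase $P_0<P$, if necessary, so that $\rho^{P_0}\le\kappa/(2B)$.

**LEMMA 4.3.** *Fix a large $K$. For all integers $J,D\ge1$ there are an admissible system with $M\le C^JD$ and an affine function $f$ of its unknowns such that $f(x(p))$ has at least $J\nu^D$ swings in $[P_0,P]$, and*

$$\|A(x-\tilde x)\|_p\ge c\rho^D|f(x)-f(\tilde x)|\,\|r(p)\|_p\tag{4.4}$$

*for all $x,\tilde x$ and $P_0\le p\le P$. Here $c$ and $C$ depend only on $P$ and $K$.*

*Proof.* Let $Q$ be a large integer depending only on $P$, and choose a positive integer $Q'$ with $PQ'/(Q'+2Q)\ge P_0$. Put

$$m_j=Q'J+(2j-1)Q,\qquad u=(Q'+2Q)J/P,\qquad\mu=2^{(Q'+2Q)J}.$$

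The unknowns are scalars $x_1,\dots,x_J$ and vectors $\xi_1,\dots,\xi_D$. Define

$$f_0=t_0\Big(2\sum_{j=1}^J(-1)^{j-1}x_j-1\Big),\qquad f_l=\phi(\xi_l),\qquad f=f_D .$$

As residuals take $\mu2^{-m_j}$ copies of $2^u(1-x_j)$ and $\mu2^{m_j}$ copies of $2^{-u}x_j$ for each $j$, and $\mu$ copies of $\rho^lR(f_{l-1},\xi_l)$ for each $l$. There are at most $C^JD$ of them. The matrix has independent columns by its block triangular form, and the equations for $x_1$ are inconsistent. We have

$$\frac{\|Ax-b\|_p^p}\mu=\sum_{j=1}^J\big(2^{up-m_j}|1-x_j|^p+2^{m_j-up}|x_j|^p\big)+\sum_{l=1}^D\rho^{lp}\|R(f_{l-1},\xi_l)\|_p^p.\tag{4.5}$$

Let $P_0\le p\le P$. If $|f_l|\le t_0$, we can choose $\xi_{l+1},\xi_{l+2},\dots$ in turn, each minimizing its own block. By Lemma 4.2, their outputs stay in $[-t_0,t_0]$, and their total contribution to (4.5) is at most

$$B\sum_{i>l}\rho^{ip}\le\kappa\rho^{lp}.\tag{4.6}$$

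We first show that $f_0$ has $J$ swings along the solution curve. Let $\bar x_j=1$ if $m_j\le up$, and $\bar x_j=0$ otherwise. If $\bar x$ has $i$ ones, it gives $f_0=(-1)^{i-1}t_0$. It also makes the first sum in (4.5) equal to $\sum_j2^{-|up-m_j|}\le4$. With (4.6), this shows that

$$\|r(p)\|_p^p\le5\mu.\tag{4.7}$$

Consequently the minimizer satisfies $|x_j-\bar x_j|\le3\cdot2^{-|up-m_j|/P}$. At the points $p_i=(Q'J+2iQ)/u$, $0\le i\le J$, which lie in $[P_0,P]$, we have $|up_i-m_j|=|2i-2j+1|Q$. For large $Q$ it follows that $\sum_j|x_j-\bar x_j|\le1/4$, and so $(-1)^{i-1}f_0\ge t_0/2\ge t_1$ at $p_i$. This gives $J$ swings.

Next suppose that $|f_{l-1}|\le t_0$ at the minimizer. Keep the unknowns preceding $\xi_l$ fixed, and compare with the successive choice of $\xi_l,\xi_{l+1},\dots$ described above. By (4.6), the optimal $\xi_l$ minimizes $\|R(f_{l-1},\cdot)\|_p^p$ to within $\kappa$, so Lemma 4.2(b) applies. During each swing, $f_{l-1}$ passes through $\tau_0,\dots,\tau_\nu$ in direct or reverse order. At those points $f_l$ is alternately at least $t_1$ and at most $-t_1$. Each swing of $f_{l-1}$ thus contains $\nu$ swings of $f_l$.

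Finally, (4.4) follows from (4.7) and the $\mu$ copies of the component of the last block which is a multiple of $\rho^Df$ plus a constant. Q.E.D.

**THEOREM 4.4.** *Let $P>2$ and $a>\alpha$. There are constants $c,C$, depending only on $P$ and $a$, with the following property. For all integers $k\ge1$ and $n\ge J\ge1$, there is an admissible system with $M\le C^J\ln(2nk)$ such that*

$$\operatorname{err}(y)\ge c\,\big(J/(nk)\big)^a$$

*for every $y$, continuous or not, made of at most $n$ polynomial pieces of degree at most $k$ in $p$.*

*Proof.* By (4.3) and $\nu\ge cK$, we can fix $K$ so that $\nu\ge2$ and $\rho\ge\nu^{-a}$. Let $D$ be the least integer with $J\nu^D>3nk$. Then $1\le D\le C\ln(2nk)$ and $\rho^D\ge(J/(3\nu nk))^a$. Take the system of Lemma 4.3.

Suppose that $|f(y(p))-f(x(p))|<t_1$ throughout $[P_0,P]$. At most $2(n-1)$ swings contain an interior knot. On each of the others, $f(y(p))$ is a polynomial of degree at most $k$ which changes sign, so there are at most $nk$ of them. This gives fewer than $3nk$ swings, a contradiction. The difference is therefore at least $t_1$ somewhere, and (4.4) gives $\operatorname{err}(y)\ge c\rho^D$. Q.E.D.

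**THEOREM 4.5.** *Let $L_M(P)$ be the supremum of $L(P)$ over admissible systems with $M$ equations. For fixed $P>2$ and all sufficiently large $M$,*

$$c\ln M\le L_M(P)\le C\ln M\quad\text{if }P\le p_*,\qquad L_M(P)\ge e^{cM}\quad\text{if }P>p_* .$$

*Here $C$ is absolute and $c>0$ depends only on $P$.*

*Proof.* For $\beta=p_*$ we have $p_\beta=p_*$. The upper bound follows from Lemma 3.2 and (3.4).

By (4.4), the system of Lemma 4.3 has $L(P)\ge cJ(\nu\rho)^D$, and zero rows may be added to it freely. Taking $D=1$ and $J$ proportional to $\ln M$ gives the logarithmic lower bound. If $P>p_*$, then $\alpha<1$, and we can fix $K$ so that $\nu\rho\ge cK^{1-\alpha}\ge2$. Now take $J=1$ and $D$ proportional to $M$. Q.E.D.

*Remarks.* 1. The case $J=1$ of Theorem 4.4 is the lower bound stated in Section 1. If $M$ is large, $n\ge\ln M$ and $\ln(2nk)\le M^{1/2}$, we may instead take $J$ proportional to $\ln M$. The lower bound becomes $c(\Lambda/(nk))^a$, so the factor $\Lambda$ in Theorem 3.4 cannot be omitted.

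2. The lower bounds persist for systems which satisfy the Haar condition and have $A^TA=I$. Indeed, $x(p)$ is jointly continuous in $A$, $b$ and $p$. After a sufficiently small perturbation, $f(x(p))$ keeps its sign and exceeds $t_1/2$ in modulus at the ends of the swings, and (4.4) holds with $c/2$. We may thus make every $N\times N$ minor nonzero, and then orthonormalize the columns by a change of unknowns.

## 5. Conclusions

For each $P>2$, the critical order for following $x(p)$ over $[2,P]$, uniformly in the system up to logarithms of $M$, is $1/P+1/(P-1)$. No integration formula whose output is piecewise polynomial in $p$, of fixed degree, can exceed this order in the worst case, however it chooses its steps. Chords achieve every smaller order, and so do Euler steps when $P<p_*$.

The upper bounds assume that points of the curve are available, as they would be after an accurate corrector step. They do not bound the accumulated error of an uncorrected integration. The lower bounds concern the curve itself, and do not apply to methods which leave it on the way to the Chebyshev solution, as the rescaled iterations of [3] do. We have not decided whether the order $\alpha$ itself is attained, or whether $L_M(P)$ grows faster than exponentially when $P>p_*$.
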